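\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Top}{\operatorname{Top}}
\newcommand{\Bot}{\operatorname{Bot}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\mass}{\operatorname{mass}}
\newcommand{\head}[1]{\par\medskip\noindent\underline{\texttt{#1}}\par\smallskip\noindent}
\newcommand{\pf}[1]{\par\medskip\noindent\textbf{Proof of #1:}\ }

\title{Multi-Agent Discrete Search with Location-Dependent Detection\\ in $\tO(|\A|^{3/2})$ Expected Arithmetic Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A team of $M$ agents with a total budget of $N$ searches looks for an object hidden in one of $K$ locations. Only the agent--location pairs in a set $\A$ are allowed, and the probability of detection depends on the location alone. Ding and Casta\~n\'on found an optimal allocation in $O(N|\A|)$ time. We give a randomized algorithm that always finds an optimal allocation and uses $\tO(|\A|\min\{\sqrt{M+K},M^{2/3}\})$ expected operations, whatever the budgets and probabilities. Operations are counted in unit-cost real arithmetic, and include $O(K)$ logarithms and $O(|\A|)$ roundings. To our knowledge, the best earlier bound independent of the numerical data is $\tO(M|\A|)$, from parametric maximum flow. Our main step solves weighted least-squares isotonic regression exactly, on an acyclic graph with $n$ nodes and size $m$, in $\tO(m\sqrt n)$ expected arithmetic operations.
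\end{abstract}

\section{Introduction}

Sensors and vehicles that look for a hidden object must decide where to spend a limited amount of effort. The question goes back to Koopman \cite{koopman}, and the single-agent theory is presented in \cite{stone}. Song and Teneketzis \cite{song} treated several agents that can all reach every location. Ding and Casta\~n\'on \cite{ding} restricted each agent to a subset of the locations. Their algorithm assigns one unit of effort per augmenting path, and takes $O(N|\A|)$ time.

There are two known ways to reduce the dependence on the budget $N$. The first is scaling \cite{hochbaum}, which can be combined with fast flow algorithms for integer data \cite{chen,brand,wice}. It leads to bounds that are nearly linear in $|\A|$ but grow with $\log N$ or with the precision of the data.

The second way removes the numerical data from the bound. The marginal detection probabilities are ordered like the marginal costs of a quadratic allocation problem; see \cite{schoot} for reductions of this kind. Hochbaum and Hong \cite{hong} solve quadratic network allocation on $n$ nodes and $m$ arcs in $O(nm\log(n^2/m))$ operations, using parametric maximum flow \cite{ggt}. In bipartite networks, parametric flow can be made to depend on the smaller side \cite{aost}. This approach leads to $\tO(M|\A|)$ operations. A single maximum flow with real capacities faces the same $nm$ barrier \cite{orlin13,kp}. Dadush, Orlin, Sidford and V\'egh \cite{dosv} obtained $n^{\omega+o(1)}$ operations for one bipartite $b$-matching, where $\omega$ is the matrix multiplication exponent. That bound concerns a linear objective, and gives no gain on sparse graphs.

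In this paper, we solve the problem of \cite{ding}, with detection depending only on the location, in
\[
\tO\big(|\A|\min\{\sqrt{M+K},\,M^{2/3}\}\big)
\]
expected real-number operations, where $\tO$ hides powers of $\log|\A|$. Since $N\ge M$, this improves the bound of \cite{ding} by a factor of at least $N^{1/3}$, up to logarithms. It improves $\tO(M|\A|)$ by at least $M^{1/3}$, and by $\sqrt M$ when $K=O(M)$. We do not improve the scaling bounds for data with few digits.

Several ingredients are borrowed. Contracting arcs that carry abundant flow is due to Tardos and Orlin \cite{tardos,orlin93}, and \cite{orlin13,dosv} combine it with approximate flows on small networks. Our node labels come from incremental cycle detection: Bernstein and Chechik \cite{bc} classify nodes by sampled ancestors and descendants, and Bender et al.\ \cite{bfgt} search backward within one label. Splitting at a threshold is classical \cite{fujishige,hq}, and our search over thresholds is in the spirit of Megiddo \cite{megiddo}. We add a sweep over labels that computes each flow locally. We also show that an interrupted computation at one threshold guarantees progress on a whole side of that threshold.

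The paper is organized as follows. Section \ref{sec:form} states the problem. Section \ref{sec:levels} reduces it to computing node levels, and develops the duality that we need. Section \ref{sec:alg} presents the algorithm and the main theorems. Section \ref{sec:conc} concludes, and the appendix contains the proofs.

\section{Formulation of the search problem}\label{sec:form}

Agent $i$ has a positive integer budget $N_i$, and may search location $k$ if $(i,k)\in\A$. Let $N=\sum_iN_i$. Every agent and every location occurs in some pair. The object is at $k$ with probability $p_{k0}$. If it is there, each search of $k$ independently finds it with probability $\alpha_k$. There are no false alarms. The $j$-th search of $k$ is therefore the first success with probability $p_{kj}=p_{k0}\alpha_k(1-\alpha_k)^{j-1}$. We seek nonnegative integers $x_{ik}$, $(i,k)\in\A$, to
\begin{equation}\label{eq:search}
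\text{maximize }\sum_k\sum_{j=1}^{u_k}p_{kj}\quad\text{subject to}\quad\sum_kx_{ik}=N_i,\qquad\sum_ix_{ik}=u_k .
\end{equation}

Arithmetic operations, comparisons and uniform random choices have unit cost. Logarithms and rounding of large numbers are used only in Lemma \ref{lem:reduce}. We rely on two algorithmic results.
\begin{itemize}
\item A minimum-cost flow problem of size $s$, with integer capacities, costs and demands of magnitude at most $W$, can be solved exactly and integrally in $s\log^{O(1)}(s+W)$ expected time \cite[Theorem 2.1]{wice}. Our $W$ is always polynomial in the size of the input graph. Using the deterministic almost-linear algorithm of \cite{brand} instead would multiply our bounds by a subpolynomial factor.
\item A set of $n$ affine functions can be maintained under insertion, deletion, and queries for the largest or smallest function at a point, with $O(\log^2n)$ worst-case operations each \cite{ovl}.
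\end{itemize}

\section{An interpretation by node levels}\label{sec:levels}

Let $G=(V,E)$ be an acyclic directed graph with $n$ nodes. Put $d(v)=1+\deg v$, and call $m=\sum_vd(v)=n+2|E|$ its \emph{size}. Functions on nodes extend to sets by summation. Node $v$ has supply $b_v(\lambda)=a_v-w_v\lambda$, where $w_v>0$. The \emph{level problem} asks for levels $z_v$ and a flow $f\ge0$ such that
\begin{equation}\label{eq:kkt}
\text{the net outflow of each $v$ is }b_v(z_v),\qquad z_u\le z_v\ \text{ for }(u,v)\in E,\qquad f_{uv}>0\Rightarrow z_u=z_v .
\end{equation}
These are the optimality conditions of isotonic regression: minimize $\sum_vw_v(z_v-a_v/w_v)^2$ subject to $z_u\le z_v$ on all arcs. Thus a solution exists and $z$ is unique. For the analysis we fix one $f$ in advance.

\begin{lemma}\label{lem:reduce}
Problem \eqref{eq:search} reduces to two level problems on the bipartite graph $\A$, directed from agents to locations. The reduction takes $\tO(|\A|)$ expected operations, including $O(K)$ logarithms and $O(|\A|)$ roundings.
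\end{lemma}

The two problems bracket the integer optimum, as in the treatment of quadratic allocation in \cite{hochbaum}.

\subsection{Duality and contractions}

Add nodes $\bot,\top$ and arcs $(\bot,v),(v,\top)$ for all $v\in V$. A \emph{cut} is a node set that contains $\top$, omits $\bot$, and has no leaving arc. At most $m$ arcs enter a cut. At most $m$ arcs enter a subset of $V$, and at most $m$ leave it.

Given supplies $b$ and a flow $h$ on $E$, we \emph{complete} $h$ by sending leftover supply to $\top$ and drawing unmet demand from $\bot$. Every cut $S$ then satisfies
\begin{equation}\label{eq:dual}
b(S)=h(\text{arcs into }\top)-h(\text{arcs entering }S).
\end{equation}
Let $g_\lambda$ be the completion of $f$ for the supplies $b(\lambda)$. Thus
\[
g_\lambda(v,\top)=w_v(z_v-\lambda)^+,\qquad g_\lambda(\bot,v)=w_v(\lambda-z_v)^+ .
\]
No flow of $g_\lambda$ enters the cuts given by $\{z>\lambda\}$ and $\{z\ge\lambda\}$, so they have maximum supply at $\lambda$. The supply of any cut $S$ falls short of the maximum by $\gap_\lambda(S)=g_\lambda(\text{arcs entering }S)$.

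A \emph{contraction} $R$ is a set of arcs that may also be traversed backward. Write $u\preceq_Rv$ if $u$ can then reach $v$. The strong components are the \emph{classes} of $R$. Those of $\top$ and $\bot$ are $\Top(R)$ and $\Bot(R)$; the other classes and their nodes are \emph{free}. Let $\Delta(R,\lambda)$ be the largest absolute supply of a free class at $\lambda$, or $0$ if there is none.

Let $\C(R)$ be the family of cuts entered by no arc of $R$. It will always be nonempty. Then $u\preceq_Rv$ holds exactly when every member of $\C(R)$ containing $u$ contains $v$. Write $R\sqsubseteq R'$ if $\C(R')\subseteq\C(R)$, or equivalently if $\preceq_R$ is contained in $\preceq_{R'}$. The \emph{canonical} contractions, used only in the analysis, are
\[
R(\lambda,\delta)=\{e: g_\lambda(e)>\delta\},\qquad\delta\ge0 .
\]
Throughout, $P=4m$.

\begin{lemma}\label{lem:basic}
Let $R\sqsubseteq R(\lambda,0)$ and $\Delta=\Delta(R,\lambda)$.
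\begin{itemize}
\item[a)] We have $z>\lambda$ on $\Top(R)$ and $z<\lambda$ on $\Bot(R)$.
\item[b)] Every cut in $\C(R)$ has gap at most $n\Delta$, so $R(\lambda,P\Delta)\sqsubseteq R$. Every free $v$ has $w_v|z_v-\lambda|\le n\Delta$. The flow of $f$ entering $\Top(R)$ and the flow leaving $\Bot(R)$ are each at most $n\Delta$.
\item[c)] A subset of $V$ with supply above $m\delta$ has a leaving arc in $R(\lambda,\delta)$. One with supply below $-m\delta$ has an entering arc in $R(\lambda,\delta)$.
\end{itemize}
\end{lemma}

If $\Delta=0$, all free nodes have level $\lambda$. Moreover, $(z,f)$ restricts to a solution on each of the graphs induced by $\Top(R)$ and $\Bot(R)$. We call this a \emph{split}.

\section{Fast algorithm for arbitrary budgets}\label{sec:alg}

The algorithm finds a balanced split and recurses. It has two variants. In the first, $V^*=V$ and $\gamma=1/2$. In the second, $V^*$ contains all tails of arcs of $E$, and $\gamma=2/3$. Set
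\[
\tau=|V^*|,\qquad\rho=\lceil\tau^\gamma\rceil,\qquad Q=m\rho/n,\qquad\mass(X)=\frac{d(X)}m+\frac{|X\cap V^*|}\tau .
\]
Thus $\mass(V)=2$. We draw $L=\lceil c\rho\ln m\rceil$ independent \emph{samples}, for a large constant $c$. A sample is the head of a uniform arc of $E$ in the first variant, and a uniform node of $V^*$ in the second. The \emph{label} $y_R(v)$ counts, with multiplicity, the samples $s$ with $s\preceq_Rv$. Labels never decrease along arcs. Define
\begin{align*}
\omega(v)&=Q+m\rho\mass(v)+m\cdot(\text{number of times $v$ is sampled}),\\
\Phi(R)&=Q\,(n+2-\#\text{classes})+\sum_{v\in V}d(v)\big(y_R(v)+\log_2d([v])\big)+\omega(\Top(R)\cup\Bot(R)).
\end{align*}
Here $[v]$ is the class of $v$, and $\bot,\top$ have zero weight. Each term of $\Phi$ is nonnegative and monotone under $\sqsubseteq$. Also, $\Phi$ has an upper bound $\Phi_{\max}=O(m\rho\log m)$ that does not depend on the sample.

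The state of the algorithm is a \emph{frame}. This is a closed interval $J$ with a contraction $R_0$ such that, for some $\eta>0$,
\begin{equation}\label{eq:frame}
R_0\sqsubseteq R(\lambda,\eta)\quad\text{and}\quad\Delta(R_0,\lambda)\le P^6\eta\qquad\text{for all }\lambda\in J .
\end{equation}
In the analysis, each frame also carries a canonical \emph{reference} $R^\circ\sqsubseteq R_0$.

A \emph{piece} of the frame consists of a closed interval $I\subseteq J$, a scale $0<\delta\le\eta$, and a finite set of \emph{anchors} in $I$ that includes its ends. We require that
\begin{equation}\label{eq:anchor}
\text{every $v$ with $z_v\in I$ has an anchor $t$ with }w_v|z_v-t|\le P^7\delta .
\end{equation}
The piece is \emph{$\kappa$-rich} if $\Phi(R(\lambda,\delta))\ge\Phi(R^\circ)+\kappa$ for every $\lambda\in I$.

There are three subroutines. \texttt{Run} contracts arcs at one value of $\lambda$. \texttt{Narrow} shrinks the interval by binary search. \texttt{Cover} covers the interval by rich pieces.

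\head{Algorithm}
\textbf{Input:} $G$, $a_v$, $w_v$. \quad\textbf{Output:} the levels $z$.

\noindent\textbf{Initialization:} If $E=\emptyset$, return $z_v=a_v/w_v$. Otherwise draw the sample. Let $J$ contain all $a_v/w_v$ in its interior, and let $R=\emptyset$. Set $\kappa_0=m\rho/H$, where $H$ is a large constant times $\log^2m$.

\noindent\textbf{Step 1:} Repeat:
\begin{itemize}
\item[a)] Call \texttt{Cover}$(J,R,\kappa_0)$. If it finds a split, go to Step 2.
\item[b)] Apply \texttt{Narrow} to the pieces, obtaining $J'$ and $\delta$. Answer a query $\lambda$ by executing \texttt{Run}$(R,\lambda)$ until it gives a split. If $\Top$ and $\Bot$ both have mass at most $1$, go to Step 2. Otherwise keep the side to the right of $\lambda$ if $\Top$ is heavier, and the left side if not. Undo the run.
\item[c)] Execute \texttt{Run}$(R,\lambda)$ at some $\lambda\in J'$, up to the first $R_r$ with $\Delta_r\le\delta/P$. Replace $(J,R)$ by $(J',R_r)$.
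\end{itemize}
\textbf{Step 2:} Give the free nodes of the split their common level. Recurse on $\Top$ and on $\Bot$.

\medskip
In every recursive call, $V^*$ is restricted to the subgraph. The runs in b) and c) are executed as tests, defined below, with quota $2\Phi_{\max}$. If one of them gives a verdict, or Step 1 completes more than $\Phi_{\max}/\kappa_0$ iterations, we restart with a new sample.

\head{Run$(R_0,\lambda)$}
For phases $r=0,1,\dots$, put $\Delta_r=\Delta(R_r,\lambda)$, $\epsilon_r=\Delta_r/P^4$ and $\delta_r=\Delta_r/P^6$. Stop with a split if $\Delta_r=0$. Otherwise form $R_{r+1}$ from $R_r$ as follows.

\noindent\textbf{Step 1:} Call a free class a \emph{terminal} if its absolute supply is at least $\epsilon_r/P$. Round the terminal supplies down to multiples of $\epsilon_r$, and replace all other supplies by zero. Call the result $\tilde b$.

\noindent\textbf{Step 2:} In the graph of free classes, find a maximum flow $h$ from the positive to the negative supplies of $\tilde b$, and complete it. Each pair of adjacent classes is represented by one original arc.

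\noindent\textbf{Step 3:} Find the free classes that reach $\bot$ when arcs with $h\ge P\epsilon_r$ may be traversed backward. Add $(\bot,v)$ to the contraction for their nodes $v$.

\noindent\textbf{Step 4:} Add all arcs with $h\ge P^2\epsilon_r$, and update the classes and labels.

\medskip
The rounding involves integers of magnitude at most $P^4$, so it can be done by binary search. The two different thresholds let us attribute progress to one side of $\lambda$. Define
\[
U_r=R_0\cup\{e\in R(\lambda,\delta_r):e\text{ does not leave }\bot\},\qquad
D_r=R_0\cup\{e\in R(\lambda,\delta_r):e\text{ does not enter }\top\}.
\]

\begin{lemma}\label{lem:run}
Let $(J,R_0)$ be a frame and $\lambda\in J$. Regard $R_r$ as constant after the run ends.
\begin{itemize}
\item[a)] $\Delta_{r+1}\le\Delta_r/P$ and $R_{r+1}\sqsubseteq R_0\cup R(\lambda,\epsilon_r)$. Hence $R_{r+1}\sqsubseteq R(\lambda,\delta_r)\sqsubseteq R_{r+7}$.
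\item[b)] For $\lambda'\in J$, we have $U_r\sqsubseteq R(\lambda',\delta_r)$ if $\lambda'\le\lambda$, and $D_r\sqsubseteq R(\lambda',\delta_r)$ if $\lambda'\ge\lambda$.
\item[c)] If $q\le r+1$ and $S\in\C(U_r)$, then $S\setminus\Bot(R_q)\in\C(R_q)$. Hence $u\preceq_{R_q}v$ and $u\notin\Bot(R_q)$ imply $u\preceq_{U_r}v$.
\item[d)] $\Top(R_{r+1})\subseteq\Top(U_r)$ and $\Bot(R_{r+1})\subseteq\Bot(D_r)$.
\end{itemize}
\end{lemma}

\emph{Work} counts elementary operations, with each call to the flow solver charged the size of its network. A \emph{test with quota $\kappa>Q$} is a run that is interrupted with a verdict as follows.
\begin{itemize}
\item The verdict is \emph{right} as soon as $2\kappa/Q$ negative terminals are found in one phase, or the nodes found to join $\Bot$ since $R_0$ have total weight $\omega\ge\kappa$.
\item The verdict is \emph{left} as soon as the nodes found to join $\Top$ since $R_0$ have total weight $\omega\ge\kappa$, or the next operation would take the work above $c'\kappa\log^{c'}m$. Here $c'$ is a large constant.
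\end{itemize}
Changes to the data structures are recorded, so a test can be undone within the same work.

\begin{lemma}\label{lem:test}
\texttt{Run} can be implemented so that, with probability at least $1/2$, the sample is \emph{good} in the following sense. For every test from every frame, a left verdict in phase $r$ implies $\Phi(U_r)\ge\Phi(R^\circ)+\kappa$, and a right verdict implies $\Phi(D_r)\ge\Phi(R^\circ)+\kappa$.
\end{lemma}

The next subroutine receives pieces that cover $J$. It queries points inside its current interval, and the caller says which side to keep.

\head{Narrow}
\textbf{Step 1:} Binary search over the piece ends, and then over the anchors, to reach consecutive anchors $t<t'$ of one piece. Let $\delta$ be its scale.

\noindent\textbf{Step 2:} Query $(t+t')/2$. If the left half is kept, binary search over the points $t+2P^7\delta/w_v$, $v\in V$, until none is interior to the interval. For the right half, use $t'-2P^7\delta/w_v$. The weights are sorted in advance.

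\noindent\textbf{Step 3:} Bisect $\lceil\log_2(2P^{15})\rceil$ more times. Return the interval $J'$ and $\delta$.

\begin{lemma}\label{lem:narrow}
For any answers, every $v$ satisfies $w_v|J'|\le\delta/P^8$ or $w_v\operatorname{dist}(z_v,J')\ge P^7\delta$. Consequently,
\begin{equation}\label{eq:stable}
R(\lambda,2\delta')\subseteq R(\lambda',\delta')\qquad\text{for }\lambda,\lambda'\in J'\text{ and }\delta/P^8\le\delta'\le\delta .
\end{equation}
If $R_r$ is the first contraction with $\Delta_r\le\delta/P$ in a run at $\lambda\in J'$, then $(J',R_r)$ is a frame with parameter $\eta'=\delta/(2P^5)$ and reference $R(\lambda,\delta)$.
\end{lemma}

A left verdict at $\lambda$ in phase $r$ defines a \emph{side piece} with interval $[\min J,\lambda]$ and scale $\delta_r$. To find its anchors, we call the main algorithm on the graph induced by $\Bot(R_r)\setminus\Bot(R_0)$. We clip the resulting levels to the interval and add its ends. A right verdict defines a side piece on $[\lambda,\max J]$ in the same way, using $\Top(R_r)\setminus\Top(R_0)$.

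\head{Cover$(J,R_0,\kappa)$}
Whenever $\Delta=0$ is encountered, abandon all pending calls of \texttt{Cover} on this graph and report that split.

\noindent\textbf{Step 1:} If $\kappa\le Q$, take a free class of largest total $w$. Let $t$ be the point of $J$ nearest to the zero of its supply (any point if no class is free). Return the piece with interval $J$, scale $\Delta(R_0,t)/P^6$, and anchors $t$, $\min J$, $\max J$.

\noindent\textbf{Step 2:} Otherwise apply \texttt{Narrow} to \texttt{Cover}$(J,R_0,\kappa/2)$, obtaining $J'$ and $\delta$. Answer each query by a test from $R_0$ with quota $\kappa$, and \emph{discard} the side named by the verdict. Build the side pieces of the last left verdict and the last right verdict, where these exist.

\noindent\textbf{Step 3:} Start a test from $R_0$ with quota $\kappa$ at some $\lambda\in J'$. If it reaches $\Delta_r\le\delta/P$, halt it and cover $J'$ by \texttt{Cover}$(J',R_r,\kappa/2)$. If a verdict comes first, cover $J'$ by one piece of scale $\delta/(2P^7)$ whose anchors are its ends.

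\noindent\textbf{Step 4:} Restore $R_0$. Return the side pieces and the pieces covering $J'$.

\begin{lemma}\label{lem:cover}
\texttt{Cover} finds a split or returns $O(\log m)$ pieces covering $J$. If the sample is good, these pieces are $\kappa$-rich. Its work is $\tO(\kappa+1)$, apart from the calls that compute anchors of side pieces.
\end{lemma}

The procedure need not know which part of $J$ its caller will choose. Each discarded side is already rich, and on the remaining interval the gains of the two half-size calls add up. We can now state the main results.

\begin{theorem}\label{thm:levels}
Consider a level problem with positive weights on an acyclic graph of size $m$ with $n$ nodes, of which $\mu\ge1$ have outgoing arcs. A randomized algorithm always computes an exact solution $(z,f)$, and uses $\tO(m\min\{\sqrt n,\mu^{2/3}\})$ expected arithmetic operations and comparisons.
\end{theorem}

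The proof is in the appendix. Step 1 of the main algorithm has polylogarithmically many iterations, each with work $\tO(m\rho)$. The recursive calls shrink fast enough to preserve this bound. One further run recovers the flow.

\begin{theorem}\label{thm:search}
Suppose that the detection probabilities depend only on the location. For arbitrary budgets and probabilities, a randomized algorithm always finds an optimal solution of \eqref{eq:search}. It uses
\[
\tO\big(|\A|\min\{\sqrt{M+K},\,M^{2/3}\}\big)
\]
expected real-number operations, including $O(K)$ logarithms and $O(|\A|)$ roundings.
\end{theorem}

This follows from Lemma \ref{lem:reduce} and Theorem \ref{thm:levels}, with $n=M+K$, $\mu=M$ and $m\le4|\A|$.

\section{Conclusion}\label{sec:conc}

We showed that multi-agent search with limited visibility and location-dependent detection can be solved exactly in $\tO(|\A|^{3/2})$ expected real-number operations, regardless of the budgets. The same method solves isotonic regression on acyclic graphs. Our results count operations rather than bits, and we have not implemented the algorithm. Natural next steps are to remove the randomization and to obtain a nearly linear bound that is independent of the numerical data.

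\section*{Appendix}

\pf{Lemma \ref{lem:reduce}}
Give \emph{slot} $(k,j)$, $1\le j\le N$, the cost $t_{kj}=c_k+(j-1)/w_k$. Ordinarily $c_k=-\ln(p_{k0}\alpha_k)$ and $1/w_k=-\ln(1-\alpha_k)$. For the degenerate cases, let $\Theta>0$ exceed $-\ln p_{kj}$ for all slots with $p_{kj}>0$. If $p_{k0}\alpha_k=0$, take $c_k=\Theta$ and $w_k=1$. Otherwise, if $\alpha_k=1$, take $1/w_k=\Theta$. Then $p_{kj}$ equals $e^{-t_{kj}}$ when $t_{kj}<\Theta$, and is zero otherwise.

The sets of slots that can be matched to units of effort form a transversal matroid of rank $N$. A minimum-cost base uses an initial segment of the slots at each location, so it is a schedule $x^*$ with totals $u^*$. It solves \eqref{eq:search} by the matroid greedy theorem, because $p$ is a nonincreasing function of $t$.

Let $\lambda_-=\min_k(c_k-1/w_k)$ and $\lambda_+=\max_k(c_k+(N+M)/w_k)$. For $\theta\in\{0,1\}$, solve the level problem with
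\[
b_i(\lambda)=N_i+\theta-\frac{\lambda-\lambda_-}{\lambda_+-\lambda_-},\qquad b_k(\lambda)=-w_k(\lambda-c_k)-1+\theta .
\]
Let $f^\theta$ be its flow and $u_k^\theta$ the inflow of $k$. The nodes of lowest level have total supply zero, and all supplies are positive below $\lambda_-$. So all levels are at least $\lambda_-$. Hence $u_k^\theta\le N+M$, and all levels are at most $\lambda_+$. Agent $i$ therefore sends between $N_i+\theta-1$ and $N_i+\theta$. We claim that
\begin{equation}\label{eq:bracket}
u_k^0-1\le u_k^*\le u_k^1+1 .
\end{equation}

Suppose that $u_k^*>u_k^1+1$. No agent has positive net outflow in $x^*-f^1$. Its path decomposition thus has a path to $k$ from a location $l$ with $u_l^*<u_l^1$. The backward arcs of the path have $f^1>0$, so
\[
t_{l,u_l^*+1}<z_l\le z_k<t_{k,u_k^*}.
\]
Its forward arcs have $x^*\ge1$. Moving one unit from $k$ to $l$ along the path lowers the cost, a contradiction. If $u_k^*<u_k^0-1$, decompose $f^0-x^*$ instead. This gives a path to $k$ from some $l$ with $u_l^0<u_l^*$, whose forward arcs have $f^0>0$ and whose backward arcs have $x^*\ge1$. Then $t_{k,u_k^*+1}<z_k\le z_l<t_{l,u_l^*}$, and moving one unit from $l$ to $k$ lowers the cost. This proves \eqref{eq:bracket}, which leaves at most $2M+2K$ slots undecided.

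Among the schedules with totals $u^*$, choose $x^*$ nearest to $\lfloor f^0\rfloor$ in the $\ell_1$ norm. Their difference decomposes into paths without cycles. Since $\sum_k|u_k^*-u_k^0|\le M+2K$, its total absolute imbalance is at most $6|\A|$. Thus $x^*\ge(\lfloor f^0\rfloor-3|\A|)^+$ on every arc. Commit this much effort, which leaves $O(|\A|^2)$ units.

Assign these units by one minimum-cost flow. The slots forced by \eqref{eq:bracket} become demands. Each undecided slot becomes a unit arc to a global sink, and its cost is its rank in the order of $t$. The feasible slot sets are the bases of a minor of the matroid, and they include an optimal one. Replacing costs by ranks therefore gives an optimal base. All data in this flow problem are polynomially bounded integers. \qed

\pf{Lemma \ref{lem:basic}}
The cuts given by $\{z>\lambda\}$ and $\{z\ge\lambda\}$ belong to $\C(R)$, which proves a). Any member of $\C(R)$ differs from the first of them in at most $n$ free classes, which bounds its gap. Applying this bound to $\Top(R)$ and to the complement of $\Bot(R)$ gives the rest of b). Part c) holds because the supply of a set is its net outflow under $g_\lambda$. \qed

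\pf{Lemma \ref{lem:run}}
a) Rounding changes the supply of a free class by less than $\epsilon_r$. Every arc entering or leaving a free class of $R_{r+1}$ has $h<P^2\epsilon_r$. Hence $\Delta_{r+1}\le(mP^2+n)\epsilon_r\le\Delta_r/P$.

Since $h$ is maximum, some member of $\C(R_r)$ is entered by no flow of $h$. By \eqref{eq:dual}, the flow of $h$ entering any $S\in\C(R_r)$ is at most $\gap_\lambda(S)+n\epsilon_r$. If also $S\in\C(R(\lambda,\epsilon_r))$, this is at most $2m\epsilon_r<P\epsilon_r$. Such an $S$ avoids the classes found in Step 3 and is entered by no arc of Step 4. Thus $R_{r+1}\sqsubseteq R_r\cup R(\lambda,\epsilon_r)$, and the second claim follows by induction. The last claim follows from $\delta_r\le\eta$, from $P\Delta_{r+7}\le\delta_r$, and from Lemma \ref{lem:basic}b).

b) We have $R_0\sqsubseteq R(\lambda',\delta_r)$ by \eqref{eq:frame}. As $\lambda$ decreases, $g_\lambda$ is constant on $E$ and does not decrease on the arcs into $\top$. The claim for $D_r$ is symmetric.

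c) We use induction on $q$, the case $q=0$ being clear. Let $q\le r$, let $B=\Bot(R_{q+1})$, and let $h$ be the flow of phase $q$. The arcs of Step 4 were already reversible in Step 3. Thus $B$ consists of $\Bot(R_q)$ and the classes found in Step 3, and every arc leaving $B$ has $h<P\epsilon_q$. By induction, $S\setminus B\in\C(R_q)$, and $Y=V\setminus(S\cup B)$ is a union of free classes of $R_q$.

Every arc leaving $Y$ enters $S$, so it has $g_\lambda\le\delta_r\le\epsilon_q$. Hence $\tilde b(Y)\le2m\epsilon_q$. Every arc entering $Y$ leaves $B$. The flow of $h$ leaving $Y$ is therefore at most $(2m+mP)\epsilon_q<P^2\epsilon_q$. Arcs entering $S\setminus B$ come from $Y$ or $B$, so none is added in this phase. This completes the induction. The consequence follows from the description of $\preceq$ by cuts.

d) For $\Top$, take $u=\top$ in c). By a), a node of $\Bot(R_{r+1})$ reaches $\bot$ under $R(\lambda,\delta_r)$. The path cannot visit $\top$, so it is available under $D_r$. \qed

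\pf{Lemma \ref{lem:test}}
We describe the implementation, bound its two kinds of search, and then add up the work.

\emph{1. Data structures.} The supplies of the free classes are kept in the structure of \cite{ovl}, so terminals are listed with $\tO(1)$ work each. Their total weights $w$ are kept in a search tree. Each free class stores its sums of $d$ and $\omega$, the samples preceding it, and its outgoing arcs. It also has a search tree of its free in-neighbors, keyed by label and name, with parallel arcs grouped in one entry. Deleting, renaming or relabeling a class $C$ costs $\tO(d(C))$. A \emph{backward search} starts from given classes and follows only entries between classes of equal label. It costs $\tO(1)$ per starting class and per entry followed. Initialization for $R=\emptyset$ costs $\tO(mL)$ and is done once.

The classes joining $\Bot$ or $\Top$ are found by graph search and deleted. This costs $\tO(\omega(C))$ per class, and the quota is checked before a class is scanned. Take a spanning forest of the remaining arcs of Step 4. Each forest arc reduces the number of classes by one, which pays for comparing the sample lists at its ends with $\tO(L)=\tO(Q)$ work. A sample that joins $\Bot$ is offered to every free class, and $\omega$ pays for this. Whenever a class gains a sample, it offers the sample to its out-neighbors and forest neighbors. The label term of $\Phi$ pays for this.

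The labels are now those of the new contraction. Every new cycle has constant label and uses a reversed forest arc. So a backward search from the heads of the forest arcs finds all such cycles, and we compute strong components in the explored graph. When merging, we keep the name of the class with largest $d$. The logarithmic term of $\Phi$ pays for renaming the others. Apart from the backward search and the reading of $h$, the update in phase $q$ thus costs $\tO(\Phi(R_{q+1})-\Phi(R_q))$.

\emph{2. Computing the flow.} Let $V_\ell$ consist of the free classes with label at most $\ell$. For $\ell=0,\dots,L$, we maintain a maximum flow in $V_\ell$. Let $X_\ell$ be the set reachable from leftover supply in its residual graph, and let $X_{-1}=\emptyset$. By max-flow min-cut, $X_\ell$ is the smallest maximizer of $\tilde b$ among the subsets of $V_\ell$ that are closed under arcs within $V_\ell$.

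At step $\ell$, a backward search from the negative terminals of label $\ell$ finds a set $B_\ell$. One call to the solver augments the flow maximally within $X_{\ell-1}\cup B_\ell$. In units of $\epsilon_q$, all supplies and flows are polynomially bounded integers.

The result is maximum in $V_\ell$. Indeed, $V_{\ell-1}\setminus X_{\ell-1}$ has no leftover supply, and no residual arc enters it. The classes of label $\ell$ outside $B_\ell$ have no demand, carry no flow, and have no arc into $X_{\ell-1}\cup B_\ell$. So any augmenting path would lie within $X_{\ell-1}\cup B_\ell$.

For $\ell<L$, we then find $X_\ell$ by graph search. Apart from backward searches and terminals, the whole sweep costs $\tO(L+\sum_{\ell<L}d(X_\ell))$.

\emph{3. The cost of the sweeps.} Consider phase $q$, and write $y=y_{R_q}$. We claim that every node $v$ of $X_\ell$, $\ell<L$, has $u\preceq_{U_q}v$ for some $u\notin\Bot(R_q)$ with $y(u)>\ell$. The nodes of $\Top(R_q)$, including $\top$, qualify as $u$ because their label is $L$.

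Let $S$ be the set reachable from all such $u$ under $U_q$. If $\bot\in S$, the claim is trivial. Otherwise $S\in\C(U_q)$. By Lemma \ref{lem:run}c), $X_\ell\cap S$ is a union of classes and is closed within $V_\ell$. Suppose that $Y=X_\ell\setminus S$ is nonempty. Minimality of $X_\ell$ gives $\tilde b(Y)\ge\epsilon_q$. The true supply of $Y$ is then at least $\epsilon_q-n\epsilon_q/P\ge3\epsilon_q/4$. But every arc leaving $Y$ enters $S$, so this supply is at most $m\delta_q<3\epsilon_q/4$. This contradiction proves the claim.

Take the largest $\ell<L$ with $v$ in $X_\ell$. Then $v$ occurs in at most $\ell+1-y(v)$ of these sets. At least that many samples $s$ precede $u$ but not $v$ under $R_q$. They are outside $\Bot(R_q)$, so $s\preceq_{U_q}v$ by Lemma \ref{lem:run}c). Charge $d(v)$ to each such pair $(s,v)$. Since $U_q\sqsubseteq R_{q+7}$, a pair is charged in at most seven phases. Through phase $r$, the sum of all $d(X_\ell)$ is therefore at most $7(\Phi(U_r)-\Phi(R_0))$.

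\emph{4. The sample.} Fix a canonical contraction and a free node $x$. Call an arc $(u,v)\in E$ between distinct classes \emph{close to $x$} if $v\preceq x$ and every sample preceding $x$ precedes $u$. We show that the close arcs join only $O(Q)$ pairs of classes, except with probability $(1-1/\rho)^L\le m^{-c}$. Fix a topological order of the classes.

In the first variant, list the arcs between distinct classes whose heads precede $x$, latest head first. If the list has at least $\lceil|E|/\rho\rceil$ entries, one of the first $\lceil|E|/\rho\rceil$ is drawn, except with the stated probability. Its head $s$ precedes the tail of every close arc. The head of a close arc is thus strictly later than $s$. In either case there are $O(m/\rho)=O(Q)$ close arcs.

In the second variant, list the nodes of $V^*$ preceding $x$, latest first. Except with the stated probability, the list has fewer than $\lceil\tau/\rho\rceil$ entries or has a sample among its first $\lceil\tau/\rho\rceil$ entries. Each end of a close arc lies in the class of $x$ or in a class meeting $V^*$, and is no earlier than any listed sample. So there are $O((\tau/\rho+2)^2)=O(\rho)=O(Q)$ pairs.

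A canonical contraction is determined by the signs of $O(m)$ affine functions of $(\lambda,\delta)$. There are only $O(m^2)$ of them, and they do not depend on the sample. For large $c$, the bound on close arcs holds for all of them and all $x$ with probability at least $1/2$. Assume this event from now on.

\emph{5. The cost of backward searches.} The contractions of a run may depend on the sample, so we compare them with canonical ones. Let $R^-\sqsubseteq R$ with $R^-$ canonical, and let $Z$ be a set of free classes of $R$. Consider the arcs $(u,v)$ such that, under $R$, $u$ is free and $v$ precedes a class of $Z$ with label $y_R(u)$. We claim that they join
\begin{equation}\label{eq:back}
O\big(Q|Z|+\Phi(R)-\Phi(R^-)\big)
\end{equation}
pairs of distinct classes of $R^-$.

Among the classes of $R^-$ whose nodes are free in $R$, mark those that belong to $Z$ and those that are not classes of $R$. At most $|Z|+2(\Phi(R)-\Phi(R^-))/Q$ classes are marked. Follow a path from $v$ to its class of $Z$, up to the first node $x$ in a marked class. Then $v\preceq_{R^-}x$. Since $u\preceq_Rx$ and their labels agree, the same samples precede $u$ and $x$ under $R$. If $y_R(u)=y_{R^-}(u)$, the arc is therefore close to $x$ under $R^-$. The other arcs have $y_R(u)>y_{R^-}(u)$, and their number is at most the increase in the label term of $\Phi$. This proves \eqref{eq:back}.

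In phase $q$, take $R^-=R^\circ$ if $q<7$. Otherwise take $R^-=R(\lambda,\delta_{q-7})$, so that $R_{q-6}\sqsubseteq R^-\sqsubseteq R_q$. Distinct entries followed in this phase give distinct pairs of classes of $R^-$. For the sweep, apply \eqref{eq:back} with $R=R_q$ and $Z$ the negative terminals. For the update, apply it with $R=R_{q+1}$ and $Z$ the new free classes. The potential differences telescope, with overlap at most seven.

\emph{6. The verdicts.} By Lemma \ref{lem:basic}c), each negative terminal of phase $r$ has an entering arc in $D_r$. It therefore contains a class of $R_0$ that is not a class of $D_r$. So there are at most $2(\Phi(D_r)-\Phi(R_0))/Q$ negative terminals. Likewise, a phase $q\le r$ has at most $2(\Phi(U_r)-\Phi(R_0))/Q$ positive terminals. Together with Lemma \ref{lem:run}d), this justifies every verdict except the one caused by the work limit.

For that verdict, suppose that $\Phi(U_r)<\Phi(R^\circ)+\kappa$. Let $R'=R_{r+1}$ if Step 3 of phase $r$ has been completed, and $R'=R_r$ otherwise. Put $B=\Bot(R')\setminus\Bot(R_0)$. No right verdict has occurred, so $\omega(B)<\kappa$.

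By Lemma \ref{lem:run}c), a relation $u\preceq_{R'}v$ can fail under $U_r$ only if $u\in B$. We compare $\Phi(R')$ with $\Phi(U_r)$ term by term. The class term is larger by at most $Q|B|$. The label term is larger by at most $m$ for each sample in $B$. The logarithmic term is larger by at most $d(B)\log_2m$ on $B$, and by at most $2d(B)$ on $\Bot(R_0)$. The last term is larger by at most $\omega(B)$. Hence $\Phi(R')-\Phi(R^\circ)=\tO(\kappa)$.

By Lemmas \ref{lem:basic}c) and \ref{lem:run}a), a terminal of phase $q$ is not a class of $R_{q+7}$. At most $2(\Phi(R')-\Phi(R_0))/Q$ classes cease to be free classes on the way to $R'$, and each is a terminal at most seven times. All other terminals occur in the last seven phases, each of which has listed $O(\kappa/Q)$ terminals. Thus there are $\tO(\kappa/Q)$ terminals in total, and $\tO(\kappa/Q)$ phases.

Parts 1, 2, 3 and 5 now bound the work, including the next operation, by $\tO(\kappa)$. For large $c'$ the work limit is not reached, a contradiction. \qed

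\pf{Lemma \ref{lem:narrow}}
Let $\beta_v=P^7\delta/w_v$. By \eqref{eq:anchor}, every $v$ has $z_v\le t+\beta_v$ or $z_v\ge t'-\beta_v$. By symmetry, suppose that the left half is kept. If Step 2 ends to the left of $t+2\beta_v$, its interval has length at most $2\beta_v$, and Step 3 gives $w_v|J'|\le\delta/P^8$. Otherwise $J'$ is at distance at least $2\beta_v$ from both $t$ and $t'$, so it is at distance at least $\beta_v$ from $z_v$.

In the first case, the flow $g_\lambda$ on each of $(\bot,v)$ and $(v,\top)$ varies by at most $\delta/P^8$ over $J'$. In the second case, it is zero throughout $J'$ or at least $P^7\delta$ throughout $J'$. This proves \eqref{eq:stable}.

Let $\lambda'\in J'$. Since $\eta'\le\eta$, we have $R_0\sqsubseteq R(\lambda',\eta')$. If $r\ge1$, then $\epsilon_{r-1}>\delta/P^5$, so Lemma \ref{lem:run}a) and \eqref{eq:stable} give $R_r\sqsubseteq R(\lambda',\eta')$. Lemma \ref{lem:basic}b) gives $R(\lambda,\delta)\sqsubseteq R_r$, and $w_v|z_v-\lambda|\le\delta$ for free $v$. All free nodes therefore fall under the first case. Hence $\Delta(R_r,\lambda')\le\delta/P+n\delta/P^8\le P^6\eta'$. \qed

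\pf{Lemma \ref{lem:cover}}
\emph{The piece of Step 1.} Put $\Delta=\Delta(R_0,t)>0$ and $\delta=\Delta/P^6\le\eta$. Nodes with level in $J$ are free by Lemma \ref{lem:basic}a), so part b) gives \eqref{eq:anchor}.

Let $W$ be the largest total weight of a free class, and let $\lambda\in J$. If $W|\lambda-t|\le\Delta/2$, the class attaining $\Delta$ has absolute supply at least $\Delta/2$ at $\lambda$. Otherwise the class that defined $t$ does. By Lemma \ref{lem:basic}c), $R(\lambda,\delta)$ has fewer classes than $R_0$. The piece is therefore $Q$-rich.

\emph{Side pieces.} For a good sample, richness follows from Lemmas \ref{lem:test} and \ref{lem:run}b). We check \eqref{eq:anchor} for a left verdict; reversing arcs and negating levels gives the other case. Let $B=\Bot(R_r)\setminus\Bot(R_0)$, and let $(z',f')$ solve the level problem on $B$. A node with level in $[\min J,\lambda]$ is free in $R_r$ or belongs to $B$. Free nodes have the anchor $\lambda$, because $n\Delta_r\le P^7\delta_r$.

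Let $X=\{v\in B:z'_v>z_v\}$. By \eqref{eq:kkt}, no flow of $f'$ enters $X$, and no flow of $f$ goes from $X$ to $B\setminus X$. No arc goes from $B$ to $\Bot(R_0)$. Subtracting the conservation equations gives
\[
\sum_{v\in X}w_v(z'_v-z_v)\le f(\text{arcs leaving }\Bot(R_r))\le n\Delta_r .
\]
Next let $X'=\{v\in B:z'_v<z_v,\ z_v\ge\min J\}$. No flow of $f'$ leaves $X'$. If $f_{uv}>0$ and $v\in X'$, then $z_u=z_v\ge\min J$. This excludes $u\in\Bot(R_0)$, so $u\in B$, and then $u\in X'$. Thus no flow of $f$ enters $X'$. It follows that $\sum_{v\in X'}w_v(z_v-z'_v)\le0$, so $X'$ is empty. Every relevant $v\in B$ therefore has $w_v|z_v-z'_v|\le n\Delta_r$. Clipping only reduces this error.

\emph{The pieces of Step 3.} Suppose that a verdict comes first, in phase $r$. Lemma \ref{lem:narrow} gives \eqref{eq:anchor}, since a node with level in $J'$ has $w_v|J'|\le\delta/P^8$. Also $\delta_r>\delta/P^7$, and $\Phi(R(\lambda,\delta_r))\ge\Phi(R^\circ)+\kappa$ for a good sample. Richness follows from \eqref{eq:stable}.

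Otherwise the second call has a valid frame with reference $R(\lambda,\delta)$, by Lemma \ref{lem:narrow}. For a good sample, induction on the first call gives $\Phi(R(\lambda,\delta))\ge\Phi(R^\circ)+\kappa/2$. The pieces of the second call gain another $\kappa/2$, so they are $\kappa$-rich for the original frame.

A call returns at most two more pieces than it uses to cover $J'$. It makes $O(\log m)$ tests and at most two calls with half its quota. A side piece has $O(\kappa/Q)$ anchors. The bounds on the number of pieces and on the work follow. \qed

\pf{Theorem \ref{thm:levels}}
\emph{Correctness.} The initial state is a frame for large $\eta$, with reference $\emptyset$. Properties \eqref{eq:frame} and \eqref{eq:anchor} were proved for every sample. Every reported split is therefore exact, and the levels are correct by induction on the graph.

\emph{Work outside the recursion.} For a good sample, a test with quota $2\Phi_{\max}$ cannot give a verdict. Each completed iteration raises $\Phi(R^\circ)$ by at least $\kappa_0$. So a good sample causes no restart, and the expected number of attempts is at most two. Every attempt has $O(H\log m)$ iterations and work $\tO(m\rho)$.

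\emph{The recursion.} Initially all levels lie in $J$, since the nodes of any one level have total supply zero. Step 1b) maintains that $\{z<\min J\}$ and $\{z>\max J\}$ each have mass at most $1$. By Lemma \ref{lem:basic}a), the same holds for $\Bot(R)$ and $\Top(R)$. The tests pending inside \texttt{Cover} have quotas summing to at most $2\kappa_0$, and $\omega\ge m\rho\mass$. Thus each side of the final split has mass at most $1+2/H\le1.1$.

We prove an expected bound $Am\tau^\gamma$ by induction, where $A$ is a sufficiently large polylogarithm of the original size. Subgraphs without arcs are charged to their caller. For a subgraph on $X$, put $\xi=d(X)/m$ and $\zeta=|X\cap V^*|/\tau$. Its inductive cost, as a fraction of $Am\tau^\gamma$, is at most
\[
\xi\zeta^\gamma\le\xi\sqrt\zeta\le\tfrac{2}{3\sqrt3}(\xi+\zeta)^{3/2}\le0.385\mass(X)^{3/2}.
\]
The two sides of the split together contribute less than $0.89$. At depth $j$, \texttt{Cover} builds at most $2^{j+1}$ side pieces, each from a subgraph of mass at most $2^{-j}/H$. In one attempt, these contribute
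\[
O(H\log m)\sum_{j\ge0}2^{j+1}(2^{-j}/H)^{3/2}=O(\log m/\sqrt H)\le0.02 .
\]
The expected recursive cost is thus at most $0.93Am\tau^\gamma$, and the remainder pays for the other work. We use whichever variant has the smaller $\tau^\gamma$.

\emph{Recovering the flow.} Replace $a_v$ by $b_v(z_v)$, so that all levels become zero. Execute a complete run at $\lambda=0$ from $R_0=\emptyset$, as a test with quota $2\Phi_{\max}$, and resample after a verdict. Its expected work is $\tO(m\rho)$. All nodes of $V$ stay free by Lemma \ref{lem:basic}a). Every cut has supply at most zero, and $V$ has supply zero. Hence the flow $h$ of phase $r$ sends at most $n\epsilon_r$ to $\top$ and draws at most $2n\epsilon_r$ from $\bot$. On $E$, it misses the true class supplies by at most $4n\epsilon_r$ in total.

We undo the phases in reverse order, maintaining a flow $F\ge0$ between classes that meets their supplies exactly. For the last contraction, $F=0$ works. Given $F$ for $R_{r+1}$, round it down to multiples of $\epsilon_r$, obtaining $\bar F$. On the graph of classes of $R_{r+1}$, the signed flow $h-\bar F$ has total absolute imbalance at most $4m\epsilon_r$.

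By flow decomposition, we can shrink $h-\bar F$ toward zero, by at most $2m\epsilon_r$ on each arc, to obtain a circulation $\chi$. One solver call with polynomially bounded integer data finds it. The flow $F+\chi$ is nonnegative, because $\bar F+\chi$ lies between $\bar F$ and $h$. It meets the supplies of $R_{r+1}$, and is within $(2m+1)\epsilon_r$ of $h$ on every arc between its classes.

Extend it by $h$ inside the classes of $R_{r+1}$. The total absolute imbalance at the classes of $R_r$ is at most
\[
4n\epsilon_r+2|E|(2m+1)\epsilon_r<P^2\epsilon_r,
\]
and the imbalances sum to zero within each class of $R_{r+1}$. Each such class is strongly connected by forward arcs and by reversals of arcs with $h\ge P^2\epsilon_r$. Route the surpluses to a root along an in-tree, and serve the deficits along an out-tree. No flow becomes negative, so this gives the required $F$ for $R_r$.

Keeping the values of $F$ in a search tree, this step touches only the support of $h$, the arcs that become internal in phase $r$, and the arcs with $F\ge\epsilon_r$. A member of $\C(R_{r+1})$ entered by an arc of the last kind has gap at least $\epsilon_r>n\Delta_{r+5}$. By Lemma \ref{lem:basic}b), such an arc is internal to a class of $R_{r+5}$. Each arc is therefore of the last two kinds in $O(1)$ phases, and the total work is $\tO(m\rho)$.

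The final $F$ has net outflows $b_v(z_v)$. For the original levels, each set $\{z>\lambda\}$ has total net outflow zero and no leaving arc in $E$. So no flow of $F$ enters it, and $(z,F)$ satisfies \eqref{eq:kkt}. \qed

\end{document}
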